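# Two-Sided Tail Bounds and Exponential Moments for the Variance of a Dirichlet Process

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $V_\alpha$ be the variance of a Dirichlet process on the real line with parameter $\alpha$. Epifani, Guglielmi and Melilli characterized the parameters for which $V_\alpha$ has a moment generating function near the origin. We determine $\mathsf P(V_\alpha>v)$, for every $v>0$ and every $\alpha$ for which $V_\alpha$ is finite, up to a factor depending only on the total mass of $\alpha$. The estimate is an explicit integral with respect to $\alpha$. It gives a necessary and sufficient condition for the finiteness of $\mathsf E\,\phi(V_\alpha)$ for each continuous nondecreasing $\phi$. In particular, it gives the exact domain of the moment generating function, endpoint included.

**Mathematics Subject Classification:** 62F15, 60E15, 60G57

**Keywords:** Dirichlet process, Random variance, Tail bounds, Moment generating function

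## 1 Introduction

This paper is about the upper tail of the random variance
$$V_\alpha=\int z^2P_\alpha(dz)-\Big(\int z\,P_\alpha(dz)\Big)^2,$$
where $P_\alpha$ is a Dirichlet process on $\mathbb R$ whose parameter $\alpha$ has total mass $c>0$. Throughout we assume
$$\int\log(1+|z|)\,\alpha(dz)<\infty, \tag{1}$$
which is necessary and sufficient for $\int z^2P_\alpha(dz)$ to be almost surely finite; see [4] and [8]. Posterior distributions are again Dirichlet, so the results also apply to the posterior probability that an unknown variance exceeds a threshold.

Our starting point is Theorem 3.1 of Epifani, Guglielmi and Melilli [7]. It states that, if $Z$ has law $\alpha_0=\alpha/c$, then $\mathsf E\,e^{tV_\alpha}$ is finite for some $t>0$ if and only if $\mathsf E\,e^{tZ^2}$ is finite for some $t>0$. It does not identify the admissible values of $t$, and it does not describe heavier or lighter tails.

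Several exact representations of the law of $V_\alpha$ are known. Cifarelli and Melilli [3] obtained its moments and its distribution for parameters on $[0,\infty)$. Lijoi and Regazzini [12] gave an expression for its moment generating function, and a stochastic equation was found in [6]. Recently Dolera and Favaro [5] proved transform identities and inversion formulas for Dirichlet and Pitman–Yor variances, including the distribution function when $c>1/2$ and $\alpha$ lives on $[0,\infty)$. To our knowledge, neither the order of the tail nor the domain of the moment generating function has been obtained for a general $\alpha$. The deviation and cumulant bounds in [1] and [13] concern linear functionals.

For $x-y>2\sqrt v$, write $\Delta=(x-y)^2/4-v$, and define
$$T_\alpha(v)=\iint_{x-y>2\sqrt v}\log\Big(1+\sqrt{\Delta/v}\Big)\exp\Big\{-\int_y^x\log\Big(1+\frac{(x-z)(z-y)}{\Delta}\Big)\alpha(dz)\Big\}\,\alpha(dx)\,\alpha(dy). \tag{2}$$
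Our main result, Theorem 3.5, is that under (1)
$$C^{-1}\min\{1,T_\alpha(v)\}\le \mathsf P(V_\alpha>v)\le C\min\{1,T_\alpha(v)\}\qquad\text{for all }v>0,$$
where $C$ depends only on $c$. The measure $\alpha$ may have atoms, gaps or irregular tails. We deduce that, for $t>0$, $\mathsf E\,e^{tV_\alpha}<\infty$ if and only if
$$\iint_{x-y>2}\frac1{x-y}\exp\Big\{\frac t4(x-y)^2-\int_y^x\log\big(1+(x-z)(z-y)\big)\alpha(dz)\Big\}\,\alpha(dx)\,\alpha(dy)<\infty. \tag{3}$$
The theorem of [7] is a consequence. Moreover, the right endpoint of the domain does not depend on $c$, whereas its membership in the domain can.

The proof conditions on two observations from the process. The combination of conjugacy with the gamma process goes back at least to James [10], who used it for linear functionals. We also use an elementary variance identity, which underlies the Bhatia–Davis inequality [2] and is a starting point of [5]. The main new step is in the upper bound, where the two observations are taken from the extreme quantiles of the realization and the mass beyond them is controlled by a single atom.

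Section 2 collects known facts. Section 3 proves the tail bounds, and Section 4 derives the integrability criteria. Section 5 contains examples, and Section 6 some comments.

## 2 Background on Dirichlet and gamma processes

For a measure $Q$ we write $Q(f)=\int f\,dQ$. If $Q$ is a probability with finite second moment, $\Gamma(Q)$ and $V(Q)$ denote its mean and variance. For $y\le x$, put $r=x-y$ and $m=(x+y)/2$. Since $(z-m)^2=r^2/4+(z-x)(z-y)$, we have
$$V(Q)=\frac{r^2}4-(\Gamma(Q)-m)^2+\int(z-x)(z-y)\,Q(dz). \tag{4}$$

Let $\Pi=\{(w_i,z_i)\}$ be a Poisson process on $(0,\infty)\times\mathbb R$ with intensity $w^{-1}e^{-w}dw\,\alpha(dz)$, and let $\gamma=\sum_iw_i\delta_{z_i}$ be the associated gamma process. Then $P_\alpha=\gamma/\gamma(\mathbb R)$ is a Dirichlet process [9], and it is independent of $\gamma(\mathbb R)\sim gamma(c,1)$. For measurable $f\ge0$, the Cifarelli–Regazzini identity ([4], [10]) reads
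$$\mathsf E\,e^{-\gamma(f)}=\mathsf E\,(1+P_\alpha(f))^{-c}=\exp\Big\{-\int\log(1+f)\,d\alpha\Big\}. \tag{5}$$
For measurable $F\ge0$, Mecke's formula ([11], Theorem 4.1) gives
$$\mathsf E\sum_iF(w_i,z_i,\Pi)=\iint\mathsf E\,F\big(w,z,\Pi\cup\{(w,z)\}\big)\,\frac{e^{-w}}w\,dw\,\alpha(dz). \tag{6}$$

Let $\xi_1,\xi_2$ be standard exponential variables, independent of each other and of $\gamma$, and set
$$S=\gamma(\mathbb R)+\xi_1+\xi_2,\qquad Q_{x,y}=\frac{\gamma+\xi_1\delta_x+\xi_2\delta_y}{S}.$$
Then $Q_{x,y}$ is a Dirichlet process with parameter $\alpha+\delta_x+\delta_y$, independent of $S\sim gamma(c+2,1)$. It can be written as
$$Q_{x,y}=(1-B)\big(U\delta_x+(1-U)\delta_y\big)+BP_\alpha, \tag{7}$$
where $B\sim beta(c,2)$, $U$ is uniform on $(0,1)$, and $B,U,P_\alpha$ are independent. Conjugacy [9] says that, for measurable $\psi\ge0$,
$$\mathsf E\iint\psi(x,y,P_\alpha)\,P_\alpha(dx)P_\alpha(dy)=\iint\mathsf E\,\psi(x,y,Q_{x,y})\,\pi(dx,dy), \tag{8}$$
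where
$$\pi(dx,dy)=\frac{\alpha(dx)\,(\alpha+\delta_x)(dy)}{c(c+1)}.$$
Both marginals of $\pi$ are equal to $\alpha_0$.

## 3 Two-sided bounds for the tail of $V_\alpha$

In this section $v>0$ is fixed, and $a\lesssim b$ means $a\le Cb$ with $C$ depending only on $c$. For $y\le x$ and $s>0$, define
$$\Delta(x,y)=\frac{(x-y)^2}4-v,\qquad q_{x,y}(z)=(x-z)^+(z-y)^+,$$
$$\Phi_{x,y}(s)=\exp\Big\{-\int\log\Big(1+\frac{q_{x,y}}s\Big)d\alpha\Big\},\qquad \ell(s)=\log(1+\sqrt s).$$
When the pair $(x,y)$ is fixed we write $\Delta,q,\Phi$, and we use $r$ and $m$ as in (4). Put $\kappa(x,y)=\ell(\Delta/v)\Phi(\Delta)$ if $x-y>2\sqrt v$, and $\kappa(x,y)=0$ for all other $(x,y)\in\mathbb R^2$. Thus
$$T_\alpha(v)=\iint\kappa(x,y)\,\alpha(dx)\,\alpha(dy).$$

The function $\Phi$ is nondecreasing. Since $0\le q\le r^2/4$, it satisfies
$$\Big(1+\frac{r^2}{4s}\Big)^{-c}\le\Phi(s)\le1,\qquad \Phi(\lambda s)\le\lambda^c\,\Phi(s)\quad(\lambda\ge1). \tag{9}$$
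The definition also shows that, for $K\ge0$,
$$q_{x',y'}\le q_{x,y}+Ks\quad\Longrightarrow\quad\Phi_{x,y}(s)\le(1+K)^c\,\Phi_{x',y'}(s). \tag{10}$$

The first two lemmas give the lower bound.

**Lemma 3.1** *If $x-y>2\sqrt v$, then*
$$\mathsf P\big(V(Q_{x,y})>v\big)\ge2^{-c-1/2}\,\frac{\sqrt\Delta}{r}\,\Phi(\Delta).$$

**Proof.** Let $\bar Q$ be the image of $Q_{x,y}$ under $z\mapsto\min\{x,\max\{y,z\}\}$. This map is 1-Lipschitz, so it does not increase the variance, and it leaves $q$ unchanged. By (4) and (7),
$$V(Q_{x,y})\ge V(\bar Q)=\frac{r^2}4-(\Gamma(\bar Q)-m)^2-BP_\alpha(q).$$
Hence $V(Q_{x,y})>v$ as soon as $BP_\alpha(q)\le\Delta/2$ and $|\Gamma(\bar Q)-m|<\sqrt{\Delta/2}$.

Condition on $B$ and $P_\alpha$, and suppose that $B\le\frac12(1+P_\alpha(q)/\Delta)^{-1}$. Then $B\le1/2$ and $BP_\alpha(q)\le\Delta/2$. The variable $\Gamma(\bar Q)-m$ is uniform on an interval of length $(1-B)r\in[r/2,r]$, whose centre has modulus at most $Br/2$. This interval therefore contains $0$. Since $\sqrt{\Delta/2}\le r/2$, the conditional probability of $|\Gamma(\bar Q)-m|<\sqrt{\Delta/2}$ is at least $\sqrt{\Delta/2}/r$.

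Finally, $\mathsf P(B\le b)=(c+1)b^c-cb^{c+1}\ge b^c$ for $b\in[0,1]$. So the condition imposed on $B$ has probability at least $2^{-c}\,\mathsf E(1+P_\alpha(q)/\Delta)^{-c}$, which equals $2^{-c}\Phi(\Delta)$ by (5). □

**Lemma 3.2** *Suppose that $0$ is a median of $\alpha_0$, and let $L=\int\log^+\big(z^2/(16v)\big)\,\alpha(dz)$. Then $\min\{1,L\}\lesssim\mathsf P(V_\alpha>v)$.*

**Proof.** After a reflection, we may assume that $(0,\infty)$ contributes at least $L/2$ to the integral. The set
$$\{(w,z):\ z>0,\ w\le1,\ wz^2>16v\}$$
then has intensity at least $L/(2e)$. The intensity measure has no atoms, so this set has a subset $R$ of intensity $\lambda=\min\{1,L/(2e)\}$. Consider the following independent events:

- $\Pi$ has exactly one point $(w,z)$ in $R$;
- the points of $\Pi$ outside $R$ with positive second coordinate have total weight at most $1$;
- $\gamma((-\infty,0])\in[1,2]$.

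The first has probability $\lambda e^{-\lambda}\ge\lambda/e$. The second has probability at least $\mathsf P(\gamma(\mathbb R)\le1)$. The probability of the third is bounded below in terms of $c$, because $\gamma((-\infty,0])$ is a gamma variable with shape in $[c/2,c]$.

On the intersection of the three events, $\gamma(\mathbb R)\le4$, and hence
$$V_\alpha=\frac12\iint(a-b)^2P_\alpha(da)P_\alpha(db)\ge P_\alpha((-\infty,0])\,P_\alpha(\{z\})\,z^2\ge\frac{wz^2}{16}>v.\qquad\square$$

For the upper bound, fix $y\le x$, allowing $\Delta$ to have either sign, and set
$$h(s)=\min\{1,\sqrt{s/v}\}\,\Phi(s)\quad(s>0),\qquad h(0)=0.$$
With $\beta=c+1/2$, the function $h$ is nondecreasing and satisfies
$$h(\lambda s)\le\lambda^\beta h(s)\quad(\lambda\ge1),\qquad h(s)\lesssim\ell(s/v)\,\Phi(s). \tag{11}$$

**Lemma 3.3** *If $f\ge0$ is measurable and $\gamma(f)<\infty$ almost surely, then*
$$\mathsf E\,h(\gamma(f))\lesssim\int_{\{f>0\}}\ell(f(z)/v)\,\Phi(f(z))\,\alpha(dz).$$

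**Proof.** Let $\Sigma=\sum_i\sqrt{w_i}$. Its law depends only on $c$, and
$$\mathsf E\,e^{\Sigma}=\exp\Big\{c\int_0^\infty(e^{\sqrt w}-1)\frac{e^{-w}}w\,dw\Big\}<\infty.$$
If $\gamma(f)>0$, some index $i$ satisfies $\sqrt{w_i}f(z_i)\ge\gamma(f)/(1+\Sigma)$. Otherwise, multiplying by $\sqrt{w_i}$ and summing would give $\gamma(f)\le\Sigma\gamma(f)/(1+\Sigma)$. Hence, by (11),
$$h(\gamma(f))\le(1+\Sigma)^\beta\sum_ih\big(\sqrt{w_i}f(z_i)\big).$$
Formula (6) and the bound $\mathsf E(1+\Sigma+\sqrt w)^\beta\lesssim(1+\sqrt w)^\beta$ yield
$$\mathsf E\,h(\gamma(f))\lesssim\int_{\{f>0\}}\int_0^\infty(1+\sqrt w)^\beta\,h\big(\sqrt wf(z)\big)\frac{e^{-w}}w\,dw\,\alpha(dz).$$

In the inner integral, the range $w\ge1$ contributes $\lesssim h(f(z))\lesssim\ell(f(z)/v)\Phi(f(z))$, by (11). For $w\le1$ we use $\Phi(\sqrt wf(z))\le\Phi(f(z))$ and substitute $s=\sqrt wf(z)/v$. This range contributes
$$\lesssim\Phi(f(z))\int_0^{f(z)/v}\min\{1,\sqrt s\}\,\frac{ds}s\lesssim\Phi(f(z))\,\ell(f(z)/v).\qquad\square$$

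**Lemma 3.4** *For $y\le x$, let $A_{x,y}$ be the event that $V(Q_{x,y})>v$ and $Q_{x,y}(\mathbb R\setminus[y,x])\le1/16$. Then*
$$\mathsf P(A_{x,y})\lesssim\kappa(x,y)+\int\kappa(z,y)\,\alpha(dz)+\int\kappa(x,z)\,\alpha(dz).$$

**Proof.** Write $Q=Q_{x,y}$, $\Delta=\Delta(x,y)$ and $\Delta^\pm=\max\{\pm\Delta,0\}$.

*Step 1.* Define
$$f(z)=\begin{cases}\Delta(z,y)&\text{if }z>x\text{ and }\Delta(z,y)>\Delta^-,\\ \Delta(x,z)&\text{if }z<y\text{ and }\Delta(x,z)>\Delta^-,\\ 0&\text{otherwise.}\end{cases}$$
This function has at most quadratic growth, so $\gamma(f)<\infty$ almost surely. For $z>x$,
$$(z-x)(z-y)\le(z-y)^2-r^2=4\big(\Delta(z,y)-\Delta\big)\le8\max\{\Delta(z,y),\Delta^-\},$$
and the symmetric inequality holds for $z<y$. Thus, for $z\notin[y,x]$,
$$(z-x)(z-y)\le\begin{cases}8f(z)&\text{if }f(z)>0,\\ 8\Delta^-&\text{if }f(z)=0.\end{cases} \tag{12}$$
On $[y,x]$ we have $(z-x)(z-y)=-q(z)$. On the event $A_{x,y}$, identity (4) therefore gives
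$$0<V(Q)-v\le\Delta-(\Gamma(Q)-m)^2-Q(q)+8Q(f)+\tfrac12\Delta^-,$$
that is,
$$(\Gamma(Q)-m)^2+Q(q)+\tfrac12\Delta^-<\Delta^++8Q(f). \tag{13}$$

*Step 2.* Since $S$ is independent of $Q$, we have $\mathsf P(A_{x,y})\lesssim\mathsf P(A_{x,y}\cap\{1\le S\le2\})$. Put $D=2\Delta^++8\gamma(f)$. Both $q$ and $f$ vanish at $x$ and $y$. So, on $A_{x,y}\cap\{1\le S\le2\}$, inequality (13) implies
$$\gamma(q)<D,\qquad\Delta^-<2D,\qquad\Big|\int(z-m)\,\gamma(dz)+\frac r2(\xi_1-\xi_2)\Big|<2\sqrt D. \tag{14}$$

We claim that, given $\gamma$, the last two inequalities hold together with probability at most $4\min\{1,\sqrt{D/v}\}$. Suppose first that $r^2\ge v$. The last inequality confines $\xi_1-\xi_2$ to an interval of length $8\sqrt D/r$, and the density of $\xi_1-\xi_2$ is at most $1/2$, which proves the claim. If $r^2<v$, then $\Delta^->3v/4$. The second inequality forces $D>3v/8$, in which case the claimed bound exceeds $1$.

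The functions $q$ and $f$ are nonzero on disjoint sets, so $\gamma(q)$ and $D$ are independent. By Markov's inequality and (5),
$$\mathsf P(\gamma(q)<s)\le e\,\mathsf E\,e^{-\gamma(q)/s}=e\,\Phi(s)\qquad(s>0).$$
Combining these facts with (11), we obtain
$$\mathsf P(A_{x,y})\lesssim\mathsf E\,h(D)\lesssim h(\Delta^+)+\mathsf E\,h(\gamma(f))\lesssim\kappa(x,y)+\mathsf E\,h(\gamma(f)). \tag{15}$$

*Step 3.* Let $z>x$ and $f(z)>0$, so that $f(z)=\Delta(z,y)$. From $(z-a)^+\le(x-a)^++(z-x)$ and (12) we get
$$q_{z,y}(a)\le q_{x,y}(a)+(z-x)(z-y)\le q_{x,y}(a)+8f(z)\qquad(a\in\mathbb R).$$
By (10),
$$\ell(f(z)/v)\,\Phi_{x,y}(f(z))\le9^c\,\kappa(z,y).$$
In the same way, the left side is at most $9^c\kappa(x,z)$ when $z<y$ and $f(z)>0$. Lemma 3.3 and (15) now give the assertion. □

**Theorem 3.5** *For each $c>0$ there is a finite constant $C$ such that, for every measure $\alpha$ on $\mathbb R$ of total mass $c$ satisfying (1), and every $v>0$,*
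$$C^{-1}\min\{1,T_\alpha(v)\}\le\mathsf P(V_\alpha>v)\le C\min\{1,T_\alpha(v)\}.$$

**Proof.** *Step 1: the upper bound.* Let $Q$ be any probability on $\mathbb R$. The set $\{x:Q((x,\infty))\le1/32\}$ is a half-line $[x^*,\infty)$, and
$$Q([x^*,\infty))=\lim_{x\uparrow x^*}Q((x,\infty))\ge1/32.$$
Likewise, $\{y:Q((-\infty,y))\le1/32\}$ has $Q$-measure at least $1/32$. If $x$ belongs to the first set and $y$ to the second, then $y\le x$, since otherwise $(x,\infty)$ and $(-\infty,y)$ would cover $\mathbb R$. Consequently,
$$\mathbf 1\{V_\alpha>v\}\le32^2\iint_{y\le x}\mathbf 1\big\{V_\alpha>v,\ P_\alpha(\mathbb R\setminus[y,x])\le\tfrac1{16}\big\}\,P_\alpha(dx)P_\alpha(dy).$$
Take expectations and apply (8) and Lemma 3.4. Since $\kappa$ vanishes on the diagonal and $\pi$ has marginals $\alpha/c$,
$$\mathsf P(V_\alpha>v)\le32^2\iint_{y\le x}\mathsf P(A_{x,y})\,\pi(dx,dy)\lesssim\Big(\frac1{c(c+1)}+\frac2c\Big)T_\alpha(v).$$
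Together with $\mathsf P(V_\alpha>v)\le1$, this proves the upper bound.

*Step 2: the lower bound.* Translating $\alpha$ changes neither $T_\alpha$ nor the law of $V_\alpha$, so we may assume that $0$ is a median of $\alpha_0$. Formula (8) with $\psi(x,y,Q)=\mathbf 1\{V(Q)>v\}$ and Lemma 3.1 give
$$T_1:=\iint_{x-y>2\sqrt v}\frac{\sqrt\Delta}r\,\Phi(\Delta)\,\alpha(dx)\,\alpha(dy)\lesssim\mathsf P(V_\alpha>v).$$

If $4v<r^2\le64v$, then $\ell(\Delta/v)\le\sqrt{\Delta/v}\le8\sqrt\Delta/r$. If $r^2>64v$, then $\sqrt\Delta/r\ge\sqrt{15}/8$ and
$$\ell(\Delta/v)\le\log\frac r{\sqrt v}=\log8+\frac12\log\frac{r^2}{64v}.$$
Since $\Phi\le1$ and $r\le2\max\{|x|,|y|\}$, in both cases
$$\kappa(x,y)\lesssim\frac{\sqrt\Delta}r\,\Phi(\Delta)+\log^+\frac{x^2}{16v}+\log^+\frac{y^2}{16v}.$$
Hence $T_\alpha(v)\lesssim T_1+L$, with $L$ as in Lemma 3.2. That lemma yields
$$\min\{1,T_\alpha(v)\}\lesssim T_1+\min\{1,L\}\lesssim\mathsf P(V_\alpha>v).\qquad\square$$

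**Remark 3.6** We have $T_\alpha(v)>0$ exactly when $2\sqrt v$ is smaller than the diameter of the support of $\alpha$. So Theorem 3.5 also recovers the right endpoint of the support of $V_\alpha$, found in Theorem 3.5 of [7].

## 4 Exponential moments of $V_\alpha$

Condition (1) remains in force. From now on, $a\asymp b$ means that $a/b$ lies between two positive constants, which may depend on $\alpha$ and on the other fixed parameters.

**Corollary 4.1** *Let $\phi:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing. Then $\mathsf E\,\phi(V_\alpha)<\infty$ if and only if $\int_1^\infty T_\alpha(v)\,d\phi(v)<\infty$.*

**Proof.** The function $T_\alpha$ is nonincreasing, and it is finite by (1). Thus $\min\{1,T_\alpha(v)\}\ge T_\alpha(v)/(1+T_\alpha(1))$ for $v\ge1$. Now use Theorem 3.5 and
$$\mathsf E\,\phi(V_\alpha)=\phi(0)+\int_0^\infty\mathsf P(V_\alpha>v)\,d\phi(v).\qquad\square$$

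For exponential functions, the integration in $v$ can be carried out.

**Theorem 4.2** *Let $t>0$ and $\rho>0$, and write $u=(x-y)^2/4$. Then $\mathsf E\exp(tV_\alpha^\rho)<\infty$ if and only if*
$$\iint_{x-y>2}u^{-\rho/2}\exp(tu^\rho)\,\Phi_{x,y}(u^{1-\rho})\,\alpha(dx)\,\alpha(dy)<\infty. \tag{16}$$
*In particular, the moment generating function of $V_\alpha$ is finite at $t>0$ if and only if (3) holds.*

**Proof.** Let $\phi(v)=\exp(tv^\rho)$. By Tonelli's theorem, the integral in Corollary 4.1 equals $\iint_{x-y>2}I(x,y)\,\alpha(dx)\alpha(dy)$, where
$$I(x,y)=\int_0^{u-1}\ell\Big(\frac s{u-s}\Big)\,\Phi_{x,y}(s)\,\phi'(u-s)\,ds.$$
Both $I$ and the integrand in (16) are bounded when $u$ stays bounded. It therefore suffices to compare them for large $u$, uniformly in $(x,y)$.

Put $\sigma=u^{1-\rho}$, so that $2\sigma\le u/2\le u-1$ for large $u$. For $0<s\le u/2$,
$$\ell\Big(\frac s{u-s}\Big)\asymp\sqrt{\frac su},\qquad(u-s)^{\rho-1}\asymp\frac1\sigma,\qquad u^\rho-(u-s)^\rho\asymp\frac s\sigma,$$
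the last relation following from the mean value theorem. Also $\Phi(s)\le(1+s/\sigma)^c\Phi(\sigma)$ by (9). Hence, for some $b>0$, the range $s\le u/2$ contributes to $I$ at most a constant times
$$\phi(u)\,\Phi(\sigma)\int_0^\infty\sqrt{\frac su}\,\Big(1+\frac s\sigma\Big)^ce^{-bs/\sigma}\,\frac{ds}\sigma\asymp u^{-\rho/2}\phi(u)\,\Phi(\sigma).$$
The range $\sigma\le s\le2\sigma$, where $\Phi(s)\ge\Phi(\sigma)$, gives a lower bound of the same order.

The range $s>u/2$ contributes at most $\ell(u)\phi(u/2)$. This is of smaller order, because $\Phi(\sigma)\ge(1+u^\rho)^{-c}$ by (9). Thus $I(x,y)\asymp u^{-\rho/2}\phi(u)\Phi_{x,y}(\sigma)$ for large $u$, as required. □

For a nonnegative variable $X$, let $\tau(X)=\sup\{t\ge0:\mathsf E\,e^{tX}<\infty\}$.

**Corollary 4.3** *Let $Z,Z'$ be independent with law $\alpha_0$, and let $W=(Z-Z')^2/4$. Then $\tau(V_\alpha^\rho)=\tau(W^\rho)$ for all $\rho>0$ and $c>0$. In particular,*
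$$2\,\tau(Z^2)\le\tau(V_\alpha)\le4\,\tau(Z^2). \tag{17}$$

**Proof.** By (9), the factor multiplying $\exp(tu^\rho)$ in (16) lies between $u^{-\rho/2}(1+u^\rho)^{-c}$ and $1$. This proves the first assertion.

The first inequality in (17) follows from $W\le(Z^2+Z'^2)/2$ and independence. If $\mathsf E\,e^{tW}<\infty$, then $\mathsf E\,e^{t(Z-y)^2/4}<\infty$ for some $y$. Hence $\mathsf E\,e^{t'Z^2/4}<\infty$ for all $t'<t$, which gives the second inequality. □

Theorem 3.1 of [7] is the statement that $\tau(V_\alpha)>0$ if and only if $\tau(Z^2)>0$. Both constants in (17) are optimal. The lower one is attained by a normal $\alpha_0$, as Example 5.1 shows. The upper one is attained whenever $Z\ge0$, since then $4W\le\max\{Z^2,Z'^2\}$.

## 5 Examples and comparisons

**Example 5.1** Suppose that, outside a bounded interval, $\alpha$ has a density $\asymp|z|^ae^{-z^2/2}$, where $a\in\mathbb R$. With $a=0$, this covers a standard normal base measure and all its posterior updates. We show that
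$$\mathsf P(V_\alpha>v)\asymp v^{a-c-1}e^{-v}\qquad(v\to\infty). \tag{18}$$

Use the coordinates $u=r^2/4$ and $b=x+y$, in which $x^2+y^2=2u+b^2/2$. If $|b|>r/2$, then $x^2+y^2>5u/2$. For $v\ge1$ it follows that
$$\kappa(x,y)\le\sqrt u\,\mathbf 1\{u>v\}\le Ke^{-1.1v}e^{0.45(x^2+y^2)}$$
with an absolute constant $K$. These pairs contribute $O(e^{-1.1v})$ to $T_\alpha(v)$.

If $|b|\le r/2$, then $x$ and $-y$ lie in $[r/4,3r/4]$. For large $u$, the density of $\alpha\otimes\alpha$ in the coordinates $(u,b)$ is therefore $\asymp u^{a-1/2}e^{-u-b^2/4}$. Moreover, $q\ge r^2/64$ on $[-r/8,r/8]$, and $\alpha(\{|z|>r/8\})\log r\to0$. Together with (9), this gives $\Phi(1)\asymp u^{-c}$. Using $\Phi(s)\le(1+s)^c\Phi(1)$, we see that these pairs contribute at most a constant times
$$\int_0^\infty\sqrt{s/v}\,(1+s)^c\,(v+s)^{a-c-1/2}e^{-v-s}\,ds\asymp v^{a-c-1}e^{-v}.$$
The pairs with $1\le u-v\le2$ and $|b|\le1$ give the matching lower bound, which proves (18).

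Consequently, the domain of the moment generating function is $(-\infty,1]$ if $c>a$, and $(-\infty,1)$ if $c\le a$. For a standard normal $\alpha_0$ it is $(-\infty,1]$ for every $c$, while that of $Z^2$ is $(-\infty,1/2)$.

**Example 5.2** Suppose that $\alpha$ lives on $[0,\infty)$ and has a density $\asymp e^{-z}$ for large $z$. This includes the posterior parameter in Example 7.4 of [7]. Then
$$\mathsf P(V_\alpha>v)\asymp v^{-1/4}e^{-2\sqrt v}\qquad(v\to\infty).$$

For the upper bound, write $x=2\sqrt v+s$. Since $y\ge0$, we have $\kappa(x,y)\le v^{-1/4}\sqrt{s+s^2}$ for $v\ge1$ and $s>0$, and $\kappa(x,y)=0$ for $s\le0$. It remains to integrate in $s$.

For the lower bound, fix $y_0$ with $\alpha([0,y_0])>0$, and keep the pairs with $0\le y\le y_0$ and $1\le s-y_0\le2$. For large $v$ they satisfy $\Delta\ge\sqrt v$ and $q(z)\le3\sqrt v\,z$ for $z\ge0$. Hence
$$\kappa(x,y)\ge\ell(v^{-1/2})\exp\Big\{-\int\log(1+3z)\,\alpha(dz)\Big\},$$
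and their $\alpha\otimes\alpha$-measure is $\asymp e^{-2\sqrt v}$. In contrast with (18), the order of the tail does not depend on $c$.

**Example 5.3** Suppose that $\alpha$ lives on $(0,1)$ and has a density $\asymp z^{a-1}(1-z)^{b-1}$, where $a,b>0$. Let $v=1/4-\epsilon$ with $\epsilon$ small.

If $\kappa(x,y)>0$, then $y+(1-x)<4\epsilon$, $\Delta\le\epsilon$ and $q_{1,0}\le q_{x,y}+4\epsilon$. By (10), $\kappa(x,y)$ is at most a constant times $\sqrt\epsilon\,\Phi_{1,0}(\epsilon)$. If $y\le\epsilon/2$ and $1-x\le\epsilon/2$, then $\Delta\ge\epsilon/2$ and $q_{x,y}\le q_{1,0}$, which gives a lower bound of the same order. Finally, $\Phi_{1,0}(\epsilon)\asymp\epsilon^c$, because $\log(z(1-z))$ is $\alpha$-integrable. Therefore
$$\mathsf P(V_\alpha>1/4-\epsilon)\asymp\epsilon^{a+b+c+1/2}\qquad(\epsilon\downarrow0).$$
For $a=b=1/2$ and $c=1$ the exponent is $5/2$. This agrees with the exact density obtained in [3] and used in Example 7.1 of [7].

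## 6 Concluding remarks

Theorem 3.5 gives the order of the tail, not an asymptotic equivalent. Its constant has not been optimized, and we claim no uniformity as $c\to\infty$.

For fixed $c$, however, the constant is uniform in $\alpha$ and $v$, so the bounds can be averaged over the parameter. This applies to the location mixtures considered in Section 8 of [7]. After $n$ observations, the posterior law of their variance is, up to a fixed shift, a mixture of the laws of $V_{\alpha+\sum_{i=1}^n\delta_{x_i}}$. All these parameters have mass $c+n$. The tail of this mixture is therefore comparable to the posterior mean of $\min\{1,T_{\alpha+\sum_{i=1}^n\delta_{x_i}}(v)\}$, with constants depending only on $c+n$.
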